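\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tube}{\mathcal{A}}
\newcommand{\fiber}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Regularization and noise imply Bayesian inference in the Deep Linear Network}
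\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that Langevin training of the deep linear network (DLN) reaches the Bayesian posterior on the time scale set by the weight decay $\kappa$. The spectral gap for gauge-invariant observables is comparable to $\kappa$, uniformly in the number of samples $n$. From a Gaussian initialization, the law of the weights is close to the posterior in total variation after time $O(\kappa^{-1}\log n)$. These results hold for real and complex networks of any depth and widths, and for teachers of any rank that the network can represent. Thus they include singular posteriors and non-strict saddle points.

The proof uses a hidden convexity. After a rotation of the input and a choice of gauge, a thin neighborhood of a singular fiber may be replaced by a domain that is convex in logarithmic coordinates. For complex networks, H\"ormander's estimate yields constants that are independent of the width and depth.
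\end{abstract}

\maketitle

\section{Overview}

\subsection{The main results}
Let $\F$ be $\R$ or $\C$. The DLN of depth $N\geq 2$ and widths $d_0,\ldots,d_N$ has parameters $\ww=(W_N,\ldots,W_1)$, $W_k\in\F^{d_k\times d_{k-1}}$, and computes the matrix $X=W_N\cdots W_1$. We write $\langle A,B\rangle=\re\Tr(A^*B)$, and $|\cdot|$ for the associated norm. The fibers $\fiber_X$ of the map $\ww\mapsto X$ are preserved by the gauge group $\GG=\prod_{k=1}^{N-1}GL(d_k;\F)$, which acts by
\[
g\cdot\ww=(W_Ng_{N-1}^{-1},\,g_{N-1}W_{N-1}g_{N-2}^{-1},\ldots,g_1W_1).
\]
Let $\KK\subset\GG$ be the product of the orthogonal, or unitary, groups.

Lindsey and Menon~\cite{LM} showed that on a fiber of full rank the regularizer $\frac12|\ww|^2$ is smallest where the moments
\[
G_k=W_kW_k^*-W_{k+1}^*W_{k+1},\qquad 1\le k\le N-1,
\]
vanish, and that its gradient flow along the fiber contracts $\bfG=(G_k)$ at rate $2$. They went on to consider training with weight decay $\kappa$ and background noise,
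\begin{equation}\label{eq:langevin}
d\ww_t=-\bigl(\nabla_\ww E(X(\ww_t))+\kappa\ww_t\bigr)\,dt+\sqrt{2/\beta}\,d\mathbf{B}_t,
\end{equation}
and asked whether deep learning is `secretly Bayesian'. The equilibrium of~\eqref{eq:langevin} is a Bayesian posterior by construction. What has to be decided is whether training gets there, and when. We settle this question for least squares in the DLN.

The least squares loss of $n$ samples is, up to an additive constant,
\[
E(X)=\tfrac12|(X-Y_n)S_n|^2,
\]
where $S_n^2$ is the empirical covariance of the inputs and $Y_n$ is the least squares estimator. We fix a teacher $Y$, an invertible matrix $S$ and a constant $B$, and assume throughout that
\begin{equation}\label{eq:data}
\rank Y\le\min_k d_k,\qquad |Y_n-Y|+|S_n-S|\le Bn^{-1/2}.
\end{equation}
For i.i.d.\ inputs with finite fourth moments, labeled by $Y$ with Gaussian noise, the second condition holds for large $n$ with probability close to one when $B$ is large. We set $\beta=n$ and $\kappa=1/n$. The equilibrium of~\eqref{eq:langevin} is then
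\[
\mu_n(d\ww)\propto e^{-V}d\ww,\qquad V=nL+\tfrac12|\ww|^2,\qquad L(\ww)=E(X(\ww)).
\]
This is the posterior for a standard Gaussian prior and unit noise variance. Other fixed variances reduce to this case by scaling.

The generator of~\eqref{eq:langevin} is $\kappa\LL$, where $\LL=\Delta-\nabla V\cdot\nabla$. Its spectral gap on $\KK$-invariant functions is $\kappa\lambda_n$, where
\[
\lambda_n=\inf\Bigl\{\frac{\EE(f)}{\Var_{\mu_n}f}: f\text{ is $\KK$-invariant and non-constant}\Bigr\},\qquad
\EE(f)=\int|\nabla f|^2d\mu_n .
\]

\begin{theorem}\label{thm:gap}
There are $c>0$ and $n_0$, depending only on the architecture and on $Y,S,B$, such that $c\le\lambda_n\le 2$ for all $n\ge n_0$.
\end{theorem}

A random initialization has energy $V$ of order $n$, so a spectral gap alone gives only a mixing time of order $n/\kappa$. Training is much faster than this.

\begin{theorem}\label{thm:mix}
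Assume that the law of $\ww_0$ is $\KK$-invariant and that $\mathbb{E}|\ww_0|^2\le B$. For each $\eps>0$ there are $C$ and $n_0$, depending only on $\eps$, the architecture and $Y,S,B$, such that
\[
\|\mathrm{Law}(\ww_t)-\mu_n\|_{\mathrm{TV}}\le\eps\qquad\text{when } n\ge n_0\text{ and } t\ge C\kappa^{-1}\log n.
\]
Without the assumption of $\KK$-invariance, the same bound holds for the distance between the law of $X(\ww_t)$ and the posterior law of $X$.
\end{theorem}

The usual Gaussian initializations are $\KK$-invariant. Over $\C$ we also obtain constants that do not depend on the network.

\begin{theorem}\label{thm:complex}
Let $\F=\C$.
\begin{enumerate}
\item Assume that the widths are equal and that $X$ is invertible. Let $\nu_X$ be the standard Gaussian measure conditioned on $\fiber_X$. Then every $\KK$-invariant function $f$ on $\fiber_X$ satisfies
\[
\Var_{\nu_X}f\le\frac12\int|\grad f|^2\,d\nu_X
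\]
in the induced metric. Equality holds for $f=\Tr G_k$.
\item Assume that $Y_n=Y$ and $S_n=S$. Then $\liminf_{n\to\infty}\lambda_n\ge1$. If $\rank Y=d_N$, then $\lambda_n\to2$. If $Y=0$, then $\lambda_n\ge1$ for every $n$.
\end{enumerate}
\end{theorem}

By scaling, part (1) says that the rate $2\kappa$ of the regularizing flow in~\cite{LM} is the exact spectral gap of its noisy counterpart, at every temperature.

\subsection{Singular fibers and saddle points}
The proof must overcome two obstacles. First, the loss has saddle points at which the Hessian has no negative eigenvalue~\cite{AMG}. Second, when $Y$ has low rank, $\fiber_Y$ is in general a singular variety with components of several dimensions~\cite{LR}. The asymptotics of the normalizing constant of $\mu_n$ in this situation belong to Watanabe's singular learning theory~\cite{Wat}, and were computed by Aoyagi~\cite{Aoy}.

A singularity can slow down the diffusion even when every local minimum is global and the set of minima is connected. For example, take $L=(w_0^2-|w'|^2)^2$ on $\R\times\R^p$, $p\ge4$. Let $f$ be the truncation of $n^{1/4}w_0$ to $[-1,1]$. The integral of $e^{-V}$ is of order $n^{-1/2}$, and the region where $\nabla f\ne0$ contributes $O(n^{-(p+1)/4})$. Hence the gap of $\LL$ is $O(n^{-(p-3)/4})$. Theorem~\ref{thm:gap} asserts that no fiber of the DLN has such a bottleneck.

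\begin{remark}
Both the symmetry and the scaling in our theorems are needed. If $\F=\R$, the widths are equal and $Y$ is invertible, then $\fiber_Y$ has $2^{N-1}$ components. They are permuted by $\KK$ and separated by barriers of order $n$. If $N\ge3$, $Y\neq 0$ and a small $\kappa$ is held fixed as $\beta\to\infty$, then the origin is a strict local minimum of the regularized loss that is not global. In both cases the full dynamics relaxes exponentially slowly.
\end{remark}

\subsection{Langevin dynamics at low temperature}
For a general potential without energy barriers, the bound of Holley, Kusuoka and Stroock~\cite{HKS} loses a power of $\beta$ that grows with the dimension. Sharper results assume that the minima are nondegenerate~\cite{MS}, or that a Polyak--{\L}ojasiewicz inequality holds and the minimizers form a point or a smooth manifold~\cite{CS,GHS}. Moitra and Risteski~\cite{MR} proved fast mixing near a smooth orbit of minimizers in matrix factorization. Hitchcock and Hoogland~\cite{HH} have stressed that the available guarantees for sampling do not fit degenerate losses, and they test samplers numerically on the DLN.

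Larsson~\cite{Lar} studies the motion along the zero set of a general real-analytic potential. The example above shows that Theorem~\ref{thm:gap} fails in that generality. The entropic effect of symmetry on Langevin dynamics is studied in~\cite{MSV,PLSO}. We know of no earlier bound on $\lambda_n$ that is uniform in $n$ for a deep network with a singular fiber.

Several of our tools have earlier sources. Logarithmic coordinates and symmetries are used to prove variance inequalities in~\cite{CFM,BC}. The fact that a random rotation removes the need for pivoting in the QR decomposition is from~\cite{DDH}. Local Poincar\'e inequalities are combined with Lyapunov functions in~\cite{BBCG}. Berndtsson~\cite{Ber} used H\"ormander's estimate as a variance inequality for functions with circular symmetry.

\subsection{Organization of the paper}
Section~\ref{sec:fiber} proves a Poincar\'e inequality on thin neighborhoods of any fiber. Section~\ref{sec:saddle} shows that the rest of the parameter space contains no traps. Theorems~\ref{thm:gap} and~\ref{thm:mix} follow in Section~\ref{sec:proofs}, and Theorem~\ref{thm:complex} in Section~\ref{sec:complex}. We close with a discussion.

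Test functions are real-valued. The constants $c,C>0$ change from line to line. They never depend on $n$, on the test function, or on the thickness $\eps$ in Section~\ref{sec:fiber}.

\section{Hidden convexity of singular fibers}\label{sec:fiber}
We study the tubes
\[
\tube_Y(M,\eps)=\{\ww:\ |\ww|\le M,\ |X(\ww)-Y|\le\eps\}.
\]
Our goal is the following inequality for $\KK$-invariant functions $f$:
\begin{equation}\label{eq:tube}
\inf_{a\in\R}\int_{\tube_Y(M,\eps)}(f-a)^2\,d\ww\le C\int_{\tube_Y(C,C\eps)}|\nabla f|^2\,d\ww .
\end{equation}

\subsection{Monomial domains}
We use the Brascamp--Lieb inequality~\cite{BL}: if $\nu\propto e^{-\phi}$ is a probability measure on a convex domain and $\nabla^2\phi>0$, then $\Var_\nu f\le\int\langle(\nabla^2\phi)^{-1}\nabla f,\nabla f\rangle\,d\nu$.

\begin{lemma}\label{le:monomial}
Let $m_1,\ldots,m_q$ be Laurent monomials in $u_1,\ldots,u_p$ with positive coefficients, let $J(u)$ be a monomial with nonnegative exponents, and let
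\[
\Omega=\{(u,v)\in(0,M]^p\times\F^q:\ |v_j|\le\min(M,m_j(u)),\ 1\le j\le q\}.
\]
Then $\inf_a\int_\Omega(f-a)^2J\le C\int_\Omega|\nabla f|^2J$, where $C$ depends only on $M,p,q$.
\end{lemma}

\begin{proof}
Let $P_j$ average over the sign, or phase, of $v_j$. These are commuting orthogonal projections in $L^2(\Omega,J)$, and they do not increase $\int|\nabla f|^2J$. When the other variables are fixed, $v_j$ ranges over an interval or a disk of radius at most $M$. The Poincar\'e inequality there gives
\[
\|f-P_1\cdots P_qf\|^2\le\sum_j\|f-P_jf\|^2\le C\int_\Omega|\nabla f|^2J.
\]
We may therefore assume that $f$ depends only on $y=(\log u_i,\log|v_j|)$. In these coordinates $\Omega$ is a convex polyhedron, and the density of the measure is the exponential of a linear function. Multiply the density by $\exp(-\sum_ie^{2y_i})$, which lies between two positive constants on $\Omega$. The Brascamp--Lieb inequality bounds the variance of $f$ for the new measure by the integral of $\frac14\sum_ie^{-2y_i}(\partial_{y_i}f)^2=\frac14|\nabla f|^2$.
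\end{proof}

\subsection{The null cone}
The most singular fiber is $\fiber_0$, the null cone of the gauge action.

\begin{lemma}\label{le:null}
Let $Y=0$. For each $M$ there is $C$ such that~\eqref{eq:tube} holds for all $\eps>0$ and all $\KK$-invariant $f$.
\end{lemma}

\begin{proof}
\emph{Step 1: rotating the input.} The connected group $SO(d_0)$, or $U(d_0)$, acts by $W_1\mapsto W_1O$. This action preserves the tubes and commutes with $\KK$. By the Poincar\'e inequality on the group, $f$ differs from its average by at most $C\|\nabla f\|$ in $L^2(\tube_0(M,\eps))$. So we may assume that $f$ is also invariant under these rotations.

\emph{Step 2: the triangular gauge.} Set $r_k=\min(d_0,\ldots,d_k)$. Let $\TT$ be the set of $\ww$ such that, for each $k\le N-1$, the first $r_k$ columns of $W_k=(w^k_{ij})$ form an upper triangular matrix with positive diagonal. Apply the QR decomposition to these columns for $k=1,\ldots,N-1$ in turn, absorbing each unitary factor in the next layer. The Jacobian of the QR decomposition gives, for every $\KK$-invariant $F\ge0$,
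\begin{equation}\label{eq:QR}
\int F\,d\ww=\mathrm{const}\int_\TT FJ,\qquad
J=\prod_{k<N}\prod_{i\le r_k}(w^k_{ii})^{(d_k-i+1)\dim_\R\F-1}.
\end{equation}
For $\ww\in\TT$ and $k<N$, the matrix $X_k=W_k\cdots W_1$ is upper triangular with $r_k$ nonzero rows. Its diagonal entries are the monomials $s_i^k=w^k_{ii}\cdots w^1_{ii}$. We also put $X_0=I$, $X_N=X$, $s^0_i=1$ and $s^N_i=\eps$.

\emph{Step 3: most rotations are tame.} Call $\ww\in\TT$ \emph{tame} if
\[
|(X_k)_{ij}|\le M_1s_i^k\qquad\text{for all } k<N,\ i\le r_k,\ j>i.
\]
This is a condition on the triangular factors in the QR decompositions of the $X_k$. It therefore extends to a $\KK$-invariant condition on almost all $\ww$.

Fix $\ww$ with $\rank X_k=r_k$ for all $k<N$, and rotate it by a Haar distributed $O$ with columns $o_1,\ldots,o_{d_0}$. Fix $k<N$ and $i\le r_k$ with $i<d_0$, and condition on $o_1,\ldots,o_{i-1}$. Let $P$ project onto the orthogonal complement of $X_ko_1,\ldots,X_ko_{i-1}$. Row $i$ of the triangular factor of $X_kO$ has diagonal entry $|PX_ko_i|$, and all its entries are at most $\|PX_k\|_{\mathrm{op}}$ in modulus. A top right singular vector $v$ of $PX_k$ is orthogonal to $o_1,\ldots,o_{i-1}$, and
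\[
|PX_ko_i|\ge\|PX_k\|_{\mathrm{op}}\,|v^*o_i| .
\]
The vector $o_i$ is uniform on a unit sphere that contains $v$, so $|v^*o_i|<1/M_1$ has probability at most $C/M_1$. Hence we can choose $M_1$, depending only on the architecture, so that the rotated network is tame with probability at least $\frac12$. By Step 1 and Fubini's theorem,
\begin{equation}\label{eq:half}
\int_{\tube_0(M,\eps)}(f-a)^2\,d\ww\le2\int_{\tube_0(M,\eps)\cap\{\text{tame}\}}(f-a)^2\,d\ww .
\end{equation}

\emph{Step 4: a monomial domain.} Let $\Omega\subset\TT$ be defined by the conditions that all entries are at most $M_2$ in modulus, and that
\begin{equation}\label{eq:monomial}
|w^k_{ij}|\,s_j^{k-1}\le M_2\,s_i^k,\qquad 1\le k\le N,\quad j\le r_{k-1}.
\end{equation}
Here we omit the entries that vanish identically on $\TT$. For $k<N$ this leaves only $i\le\min(j,r_k)$, and the conditions with $i=j$ hold automatically when $M_2\ge1$. So $\Omega$ has the form in Lemma~\ref{le:monomial}, with $u=(w^k_{ii})_{k<N,\,i\le r_k}$. We claim that for large $M_2$,
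\begin{equation}\label{eq:sandwich}
\TT\cap\tube_0(M,\eps)\cap\{\text{tame}\}\ \subset\ \Omega\ \subset\ \tube_0(C,C\eps).
\end{equation}

If $\ww$ is in the first set, the nonzero rows of $X_{k-1}$ form a matrix $\mathrm{diag}(s^{k-1})T$, where $T$ is upper triangular with unit diagonal and bounded entries. Thus $T$ has a bounded right inverse. Multiplying row $i$ of $X_k=W_kX_{k-1}$ by this inverse gives the vector $(w^k_{ij}s_j^{k-1})_{j\le r_{k-1}}$. That row has norm at most $Cs_i^k$, which proves~\eqref{eq:monomial}. Conversely, \eqref{eq:monomial} and induction on $k$ show that row $i$ of $X_k$ has norm at most $Cs^k_i$. The case $k=N$ is the second inclusion.

The lemma now follows from~\eqref{eq:half}, \eqref{eq:sandwich} and Lemma~\ref{le:monomial}, by applying~\eqref{eq:QR} to the $\KK$-invariant functions $(f-a)^2$ and $|\nabla f|^2$.
\end{proof}

If some width is zero, the tube is a ball and the conclusion is the usual Poincar\'e inequality.

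\subsection{A normal form}\label{subsec:normal}
Let $X^0$ have rank $r\le\min_kd_k$. Choose orthonormal bases in which $X^0=A_0\oplus0$, with $A_0$ invertible. By the inverse function theorem, each $X$ near $X^0$ has a unique representation
\begin{equation}\label{eq:normal}
X=U(A\oplus Z)Q^*,
\end{equation}
where $A$ is near $A_0$, $Z$ is small, and $U,Q$ are exponentials of small skew-Hermitian matrices with zero diagonal blocks. We write $\xi$ for the coordinates of $(A,U,Q)$, centered at $X^0$. Then $|\xi|+|Z|$ is comparable to $|X-X^0|$.

Let $\bfD=(D_N,\ldots,D_1)$ be a network with widths $d_k-r$ whose product $Z$ is small, and let $g\in\GG$. Define $\Psi(\xi,g,\bfD)$ from the network $g\cdot(I_r\oplus D_k)_k$ by multiplying its last layer on the left by $U(A\oplus I)$, and its first layer on the right by $Q^*$. Its end-to-end matrix is~\eqref{eq:normal}.

\begin{lemma}\label{le:normal}
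The map $\Psi$ is a submersion onto the set of networks whose end-to-end matrix is near $X^0$.
\end{lemma}

\begin{proof}
We construct a smooth local section through each point. Since $\xi$ is a smooth function of $\ww$, we may undo the two multiplications and assume $X=I_r\oplus Z$. Let $F_k$ consist of the first $r$ columns of $W_k\cdots W_1$, and $F_k'$ of the first $r$ rows of $W_N\cdots W_{k+1}$. Then
\[
F_k'F_k=I_r,\qquad W_kF_{k-1}=F_k,\qquad F_k'W_k=F_{k-1}'.
\]
So the layers respect the splittings $\F^{d_k}=\mathrm{range}\,F_k\oplus\ker F_k'$, which are the standard ones for $k=0,N$. The preimages of $\ww$ are obtained precisely by taking for $g_k$ the columns of $F_k$ followed by a basis of $\ker F_k'$. Any such basis extends smoothly to nearby $\ww$.
\end{proof}

We use the lemma through the following property of submersions. Push forward a smooth positive density restricted to a compact set. The resulting density is bounded, and it is bounded below near the image of each interior point.

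\begin{lemma}\label{le:tube}
Let $\rank Y\le\min_kd_k$. For each $M$ there is $C$ such that~\eqref{eq:tube} holds for all small $\eps$ and all $\KK$-invariant $f$.
\end{lemma}

\begin{proof}
Take $X^0=Y$. Let $\GG'\subset\GG$ consist of those $g$ whose singular values all lie in $[1/M',M']$, and equip it with Haar measure. Choose $M'$ so large that each point of the compact set $\fiber_Y\cap\{|\ww|\le M\}$ has a preimage with $g$ interior to $\GG'$ and $|\bfD|<M'$. Recall that $\xi$ and $Z$ are functions of $X$. Hence, for small $\eps$ and after increasing $M'$, the measure on
\[
\{|\xi|\le M'\eps\}\times\GG'\times\{|\bfD|\le M',\ |Z|\le M'\eps\}
\]
pushes forward to a density that is bounded below on $\tube_Y(M,\eps)$. If $M'$ is replaced by any larger constant, the pushforward is still bounded above and supported in a tube $\tube_Y(C,C\eps)$. It is therefore enough to prove the corresponding inequality for $f\circ\Psi$ on these product sets.

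Let $\bar f(\bfD)$ be the average of $f\circ\Psi$ over $(\xi,g)$. The variable $\xi$ ranges over a ball. The function $f\circ\Psi$ depends on $g$ only through the matrices $g_k^*g_k$, which range over a fixed convex body with a smooth positive density. The Poincar\'e inequality in these variables bounds $f\circ\Psi-\bar f$. Since $\GG'$ is invariant under right multiplication by $\KK$, the function $\bar f$ is invariant under the compact gauge group of $\bfD$. Apply Lemma~\ref{le:null} to $\bar f$, and bound $|\nabla\bar f|^2$ by Jensen's inequality.
\end{proof}

\section{Confinement and saddle points}\label{sec:saddle}
Write $\|f\|_1^2=\EE(f)+\int f^2d\mu_n$. We show that if $\|f\|_1$ is bounded, then most of the mass of $f^2\mu_n$ lies in a tube of thickness $O(n^{-1/2})$.

\subsection{The moment map confines the weights}
The gradient of each component of $\bfG$ is tangent to the gauge orbits. This gives the conservation law $\nabla L\cdot\nabla\bfG=0$~\cite{ACH,LM}.

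\begin{lemma}\label{le:lyapunov}
There is a function $\Lambda$, comparable to $1+|\ww|^2$, such that $\LL\Lambda\le-2\Lambda+C$ for all large $n$. Moreover,
\begin{equation}\label{eq:infinity}
\int|\ww|^2f^2\,d\mu_n\le C\|f\|_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $\bfG=0$, then all layers have the same norm and $XX^*=(W_NW_N^*)^N$. Thus $\bfG$ and $X$ vanish together only at the origin. By homogeneity,
\[
|\ww|^2\le C(|\bfG|+|X|^{2/N}).
\]
Set $\phi=(1+|\bfG|^2)^{1/2}$ and $u=|\ww|^2-C_1\phi$. If $C_1$ is large, then $|X|$ is large on $\{u>0\}$, and on that set
\[
\ww\cdot\nabla L=N\langle(X-Y_n)S_n,XS_n\rangle\ge0.
\]
The function $\phi$ is convex and Lipschitz in $\bfG$, and $\Delta\bfG$ is constant. Hence $\LL\phi\ge-2\phi-C$, and $\LL u\le-2u+C$ on $\{u>0\}$. We also have
\[
\LL\phi^2\le-4\phi^2+C(1+|\ww|^2),\qquad|\nabla u|+|\nabla\phi|\le C|\ww|.
\]
The function $\Lambda=(u_+^2+\phi^2)^{1/2}$ has a locally Lipschitz gradient and is comparable to $1+|\ww|^2$. These bounds give $\LL\Lambda^2\le-4\Lambda^2+C\Lambda$, and so $\LL\Lambda\le-2\Lambda+C$. Finally, since $|\nabla\Lambda|^2\le C\Lambda$,
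\[
\int(2\Lambda-C)f^2d\mu_n\le2\int f\,\nabla f\cdot\nabla\Lambda\,d\mu_n\le\int\Lambda f^2d\mu_n+C\EE(f).\qedhere
\]
\end{proof}

\subsection{The model saddle}
We say that a function $w=w_n\ge0$ is \emph{controlled} near a point, for a potential $\Theta=\Theta_n$, if
\[
\int wf^2e^{-\Theta}\le C\int(f^2+|\nabla f|^2)e^{-\Theta}
\]
for all large $n$ and all $f$ supported in a fixed neighborhood of that point. If $\DD$ is a vector field with bounded divergence, integration by parts gives
\begin{equation}\label{eq:first}
\Bigl|\int(\DD\Theta)f^2e^{-\Theta}\Bigr|\le C\int\bigl(f^2+(\DD f)^2\bigr)e^{-\Theta}.
\end{equation}
If the divergence is constant, the adjoint in $L^2(e^{-\Theta})$ satisfies $[\DD,\DD^*]=\DD^2\Theta$. Then $\|\DD^*f\|^2\ge0$ gives
\begin{equation}\label{eq:second}
-\int(\DD^2\Theta)f^2e^{-\Theta}\le\int(\DD f)^2e^{-\Theta}.
\end{equation}
Set $\gamma=1/(2N+2)$.

\begin{lemma}\label{le:model}
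Let $Z=D_N\cdots D_1$, with all widths positive, and let
\[
\Theta(\bfD)=n\bigl(\tfrac12|Z|^2-\langle R,Z\rangle\bigr).
\]
Then $n|Z|+n^\gamma$ is controlled near each point where $Z=0$, uniformly for $R$ in a neighborhood of a fixed matrix $R_0\ne0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $n|Z|$ is controlled.} For square matrices $a,a'$, consider the linear vector field $\DD=(aD_N,0,\ldots,0,D_1a')$. It satisfies $\DD Z=aZ+Za'$. Let $\zeta=\langle R_0,Z\rangle$, and fix a matrix $Z_0$ of norm one. If $R_0Z_0^*\ne0$ or $Z_0^*R_0\ne0$, we can choose $a,a'$ so that $\DD\zeta<0$ at $Z_0$. Otherwise $\DD^2\zeta=2\langle R_0,aZ_0a'\rangle$ at $Z_0$, and we can make this positive. Thus, for $R$ near $R_0$ and small $Z$ in a cone around $Z_0$,
\[
\DD\Theta\ge cn|Z|\qquad\text{or}\qquad-\DD^2\Theta\ge cn|Z| ,
\]
respectively. Cover the unit sphere by finitely many such cones, and take a subordinate partition of unity $\sum\chi_j^2=1$. Apply~\eqref{eq:first} or~\eqref{eq:second} to $\chi_j(Z/|Z|)\,\chi(|Z|/\delta)f$, where $\chi$ vanishes near $0$ and equals $1$ on $[1,\infty)$. Since $|\DD Z|\le C|Z|$, the derivatives of these cutoffs along $\DD$ are bounded independently of $\delta$. Sum over $j$ and let $\delta\to0$.

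\emph{Step 2: an estimate on lines.} Let $x_p$ be a real coordinate of $\bfD$. The matrix $Z$ and all its derivatives are affine in $x_p$. Fix a point with $|Z|\le n^{-1/2}$, and set $\ell=\min(1,n^{-1/2}/|\partial_pZ|)$. Within distance $\ell$ of this point on the $x_p$-line we have $n|Z|^2\le4$. In one of the two directions $\langle R,Z\rangle$ does not decrease. So $\Theta$ increases by at most $2$ along a segment of length $\ell$ that starts at our point. The Sobolev inequality on this segment shows that, at our point,
\begin{equation}\label{eq:line}
f^2e^{-\Theta}\le\frac C\ell\int_\R\bigl(f^2+(\partial_pf)^2\bigr)e^{-\Theta}dx_p .
\end{equation}

\emph{Step 3: $n^\gamma$ is controlled.} Put $\tau_j=n^{-1+(j+1)\gamma}$, so that $\tau_N=n^{-1/2}$. Step 1 deals with the set $|Z|>\tau_0$. At any other point, let $j$ be the largest index such that all derivatives of $Z$ of order $i$ have norm at most $\tau_i$ for each $i\le j$. Some derivative of order $N$ has norm one, so $j<N$. Thus there are a multi-index $\alpha$ of order $j$ and a coordinate $p$ with
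\[
|\partial^\alpha Z|\le\tau_j,\qquad|\partial_p\partial^\alpha Z|>\tau_{j+1}.
\]
This divides $\{|Z|\le\tau_0\}$ into finitely many sets, indexed by $(\alpha,p)$. Each of them meets an $x_p$-line in measure at most $2\tau_j/|\partial_p\partial^\alpha Z|$.

If $j\ge1$, this measure is at most $2n^{-\gamma}$, and $\ell=1$ because $|\partial_pZ|\le\tau_1$. If $j=0$, its ratio to $\ell$ is at most $2\max(\tau_0/\tau_1,\tau_0n^{1/2})\le2n^{-\gamma}$. Integrating~\eqref{eq:line} over each set completes the proof.
\end{proof}

\subsection{The landscape}
The next lemma contains two estimates. Its first term suffices for the spectral gap. Its second term measures how quickly the energy falls between critical levels.

\begin{lemma}\label{le:landscape}
For each $M$ there are $C$ and sets $\CC_n\subset\R$, each with at most $C$ points, such that for all large $n$
\begin{equation}\label{eq:landscape}
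\int_{|\ww|\le M}\Bigl(\min(nL,n^\gamma)+\dist(nL,\CC_n)\Bigr)f^2\,d\mu_n\le C\|f\|_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
On bounded sets we may ignore the Gaussian factor in $\mu_n$. The substitution $W_1\mapsto W_1S_n$ has bounded distortion, and it replaces $(Y_n,Y)$ by $(Y_nS_n,YS)$. So we may assume $S_n=I$. By a partition of unity, it is enough to show that the weight in~\eqref{eq:landscape} is controlled, for the potential $nL$, near each point $\ww^0$. We then let $\CC_n$ be the union of $\{0\}$ and the finitely many local sets. By Lemma~\ref{le:normal}, control may be checked in the variables $(\xi,g,\bfD)$: one applies it to $f\circ\Psi$ times a fixed cutoff. Let $X^0=X(\ww^0)$.

\emph{Case 1: $\ww^0$ is not a critical point of $|X-Y|^2$.} A constant vector field in~\eqref{eq:first} shows that $n$ is controlled.

\emph{Case 2: $X^0=Y$.} The Euler field $\DD=\xi\cdot\partial_\xi+D_N\cdot\partial_{D_N}$ satisfies $\DD X=X-Y+O(|X-Y|^2)$. By~\eqref{eq:data}, $\DD(nL)\ge\frac12n|X-Y|^2-C$ near $\ww^0$. Hence $nL$ is controlled.

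\emph{Case 3: $\ww^0$ is critical and $X^0\ne Y$.} Varying the last and first layers gives $(X^0-Y)(X^0)^*=0$ and $(X^0)^*(X^0-Y)=0$. In the bases of Section~\ref{subsec:normal}, this means $Y=A_0\oplus R_0$ with $R_0\ne0$. In particular $r<\rank Y$, so all the widths $d_k-r$ are positive. Split $U=(U',U'')$ and $Q=(Q',Q'')$ after $r$ columns, and set
\[
\eta=U'A-Y_nQ',\qquad\Pi=Q'Q'^*,\qquad R=U''^*Y_nQ'',\qquad H=Y_n^*Y_n.
\]
We may use the matrix $\eta$ and the projection $\Pi$ as coordinates in place of $\xi$. Then $R$ is a smooth function of $(\eta,\Pi)$, and
\begin{equation}\label{eq:split}
L=\tfrac12|\eta|^2+\tfrac12\Tr\bigl(H(I-\Pi)\bigr)+\tfrac12|Z|^2-\langle R,Z\rangle .
\end{equation}
Lemma~\ref{le:model}, applied with $(\xi,g)$ fixed, shows that $n|Z|+n^\gamma$ is controlled. The derivative of $L$ along $\eta\cdot\partial_\eta$ is $|\eta|^2+O(|Z|)$. By~\eqref{eq:first}, $n|\eta|^2$ is controlled as well.

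It remains to treat $\Tr(H\Pi)$. Let $h_1\ge\cdots\ge h_{d_0}$ be the eigenvalues of $H$, and let $P_m$ project onto the first $m$ eigenvectors. Then $H=\sum_m\delta_mP_m$ with $\delta_m\ge0$. Consider the vector field $\DD\Pi=[\Pi,[\Pi,\sum_mP_m]]$, which is bounded in $C^1$. In the eigenbasis of $H$,
\[
\DD\Tr(H\Pi)=\sum_{i,j}(h_i-h_j)(j-i)|\Pi_{ij}|^2\ge\sum_{i,j}|h_i-h_j|\,|\Pi_{ij}|^2=\sum_m\delta_m\bigl|[P_m,\Pi]\bigr|^2 .
\]
Now $|[P_m,\Pi]|^2=2\sum_bb(1-b)$, where $b\in[0,1]$ runs over the eigenvalues of $P_m\Pi P_m$. This is at least the distance from $\Tr(P_m\Pi)$ to $\{0,\ldots,d_0\}$. Thus $\DD\Tr(H\Pi)$ is at least the distance from $\Tr(H\Pi)$ to the set
\[
\Bigl\{\sum_m\delta_mk_m:\ k_m\in\{0,\ldots,d_0\}\Bigr\},
\]
whose cardinality is bounded. Since $-\DD L=\frac12\DD\Tr(H\Pi)+O(|Z|)$, this distance times $n$ is controlled. By~\eqref{eq:split}, so is the distance from $nL$ to an affine image of this set.
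\end{proof}

\section{Convergence to the posterior}\label{sec:proofs}

\subsection{The spectral gap}
Combining~\eqref{eq:infinity}, \eqref{eq:landscape} and~\eqref{eq:data}, we find that for each $\delta>0$ there is $M$ such that, for large $n$,
\begin{equation}\label{eq:tight}
\int_{\tube^c}f^2\,d\mu_n\le\delta\|f\|_1^2,\qquad\tube=\tube_Y(M,Mn^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\delta=\frac12$, and let $f$ be $\KK$-invariant. The potential $V$ is bounded on each tube $\tube_Y(C,Cn^{-1/2})$, uniformly in $n$. So Lemma~\ref{le:tube} gives a constant $a$ with $\int_\tube(f-a)^2d\mu_n\le C\EE(f)$. Applying~\eqref{eq:tight} to $f-a$, we obtain
\[
\int(f-a)^2d\mu_n\le C\EE(f)+\frac12\EE(f)+\frac12\int(f-a)^2d\mu_n.
\]
This is the lower bound. The conservation law gives $\LL\Tr G_1=-2\Tr G_1+\mathrm{const}$. Thus $-\LL$ has a $\KK$-invariant eigenfunction with eigenvalue $2$.
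\end{proof}

\subsection{Mixing from a cold start}
We use an entropy adapted to the levels $\CC_n$. Its initial value is $O(\log n)$, whereas the usual relative entropy is typically of order $n$.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Averaging the initial law over $\KK$ does not change the law of $X(\ww_t)$. So the last assertion follows from the first. We measure time in units of $1/\kappa$, so that the generator is $\LL$. Let $p_t$ and $\rho_t$ be the densities of $\ww_t$ with respect to Lebesgue measure and $\mu_n$. Let $m$ be the real dimension of the parameter space.

\emph{Step 1: $\log\rho_t$ is close to the energy.} By Lemma~\ref{le:lyapunov}, the process does not explode and $\mathbb{E}|\ww_t|^2\le C$. Fix $M$ with $\mathbb{P}(|\ww_t|>M)\le\eps$ for all $t$.

The density solves $\partial_tp=\Delta p+\mathrm{div}(p\nabla V)$. On $\{|\ww|\le M+1\}$, the first two derivatives of $V$ are $O(n)$. After we magnify space by $n$ and time by $n^2$, the coefficients are bounded. The interior $L^1$ to $L^\infty$ estimate for parabolic equations then gives $p_t\le Cn^m$ for $|\ww|\le M$ and $t\ge1$. Also $cn^{-m/2}\le\int e^{-V}d\ww\le C$, since $V$ is bounded on a ball of radius $n^{-1/2}$ around a point of $\fiber_Y$.

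For large $n$, the set $\Gamma_t=\{|\ww|\le M,\ p_t\ge1/n\}$ has probability at least $1-2\eps$. For $t\ge1$, the bounds above give
\begin{equation}\label{eq:close}
|\log\rho_t-nL|\le\ell:=C_2\log n\qquad\text{on }\Gamma_t.
\end{equation}

\emph{Step 2: the entropy.} Take $\CC_n$ from Lemma~\ref{le:landscape}, and define $\psi>0$ and $\Phi$ by
\[
\psi(u)^2=\frac{e^{-|u|/n}}{\ell+\dist(u,\CC_n)},\qquad\Phi'(\rho)=\int_{-\infty}^{\log\rho}\psi(u)^2\,du,\qquad\Phi(0)=0.
\]
The cardinality of $\CC_n$ is bounded, so $\int\psi^2du\le C\log n$. Hence $0\le\int\Phi(\rho_t)\,d\mu_n\le C\log n$. Put $f_t=\sqrt{\rho_t}\,\psi(\log\rho_t)$. Since $|\psi'|\le\psi/2$,
\[
-\frac d{dt}\int\Phi(\rho_t)\,d\mu_n=\int\psi(\log\rho_t)^2\,\frac{|\nabla\rho_t|^2}{\rho_t}\,d\mu_n\ge\EE(f_t).
\]
Moreover $\int f_t^2d\mu_n\le1/\ell$. Therefore
\begin{equation}\label{eq:dissipation}
\int_1^{T+1}\|f_t\|_1^2\,dt\le C\log n+T/\ell .
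\end{equation}
(The calculation is valid when $\rho_1$ is bounded above and below. The general case follows by approximation in $L^1(\mu_n)$ and the lower semicontinuity of $\EE$.)

\emph{Step 3: the density becomes polynomially bounded.} On $\Gamma_t\cap\{\log\rho_t\ge2\ell\}$, equation~\eqref{eq:close} gives $nL\ge\ell$ and $\log\rho_t\le Cn$. On this set, for large $n$, the weight in~\eqref{eq:landscape} is at least
\[
\ell+\dist(nL,\CC_n)\ge\tfrac12\bigl(\ell+\dist(\log\rho_t,\CC_n)\bigr).
\]
Its product with $f_t^2$ is therefore at least $c\rho_t$. By Lemma~\ref{le:landscape}, the probability of this set is at most $C\|f_t\|_1^2$. Take $T=C_3\log n$ in~\eqref{eq:dissipation}, with $C_3$ large. For large $n$ we find a time $t_0\le T+1$ at which this probability is at most $\eps$.

It follows that $\rho_{t_0}$ is within $3\eps$ in $L^1(\mu_n)$ of the function $\min(\rho_{t_0},e^{2\ell})$. This function is $\KK$-invariant, and its $L^2(\mu_n)$ norm is at most $e^\ell$. The semigroup is a contraction in $L^1(\mu_n)$, so
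\[
\|\rho_{t_0+s}-1\|_{L^1(\mu_n)}\le6\eps+e^{\ell-\lambda_ns}.
\]
By Theorem~\ref{thm:gap}, the last term is at most $\eps$ for $s\ge C\log n$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{The complex DLN and H\"ormander's estimate}\label{sec:complex}

\subsection{Plurisubharmonicity}
When $\F=\C$, the loss $L$ is the squared norm of a holomorphic map. Thus it is plurisubharmonic, although it is not convex. We use H\"ormander's estimate in the following form; see~\cite{Hor} and~\cite[Ch.~VIII, Thm.~6.1]{Dem}.

\begin{theorem}[H\"ormander]\label{thm:hormander}
Let $\mathcal{M}$ be $\C^m$ or a closed complex submanifold of $\C^m$, with a nowhere vanishing holomorphic volume form $\omega$. Let $\nu\propto e^{-V}|\omega|^2$, where $V-\frac12|w|^2$ is smooth and plurisubharmonic. Let $f\in L^2(\nu)$ be real-valued, and let $h$ be its orthogonal projection onto the holomorphic functions. Then
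\[
\int|f-h|^2\,d\nu\le\frac12\int|\grad f|^2\,d\nu .
\]
\end{theorem}

The link with invariant theory is as follows. If $\nu$ and $f$ are $\KK$-invariant, then so is $h$. A holomorphic function that is invariant under $\KK$ is invariant under its complexification $\GG$.

\subsection{Proof of Theorem~\ref{thm:complex}}
\begin{proof}[Proof of part (1)]
An invertible $X$ is a regular value of the end-to-end map, and $\fiber_X$ is a single $\GG$-orbit~\cite[Lemma 1]{LM}. The conditional measure is $\nu_X\propto e^{-|\ww|^2/2}|\omega|^2$, where $\omega=d\ww/dX$ is the Gelfand--Leray form. (Thus it includes the coarea factor.) The measure $|\omega|^2$ is $\GG$-invariant. The function $h$ in Theorem~\ref{thm:hormander} is $\GG$-invariant, hence constant. This is the inequality.

For $f=\Tr G_k$, the field $b=\frac12\grad f$ generates a one-parameter subgroup of $\GG$, and $b\cdot\ww=f$. Integration by parts gives $\int f\,d\nu_X=0$ and $\int b\cdot\grad f\,d\nu_X=\int f^2d\nu_X$. This is the case of equality.
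\end{proof}

\begin{proof}[Proof of part (2)]
Let $P$ be the orthogonal projection onto the range of $Y$. The circle action $W_N\mapsto(P+e^{i\theta}(I-P))W_N$ preserves $\mu_n$ and commutes with $\KK$. Write a $\KK$-invariant function as $f=f_0+f_1$, where $f_0$ is its average over the circle. This splitting is orthogonal in $L^2(\mu_n)$ and for $\EE$.

Entire functions have no negative Fourier modes under this action. Since $f_1$ is real and has no zero mode, its negative modes carry half of its squared norm. Theorem~\ref{thm:hormander} gives
\begin{equation}\label{eq:f1}
\int f_1^2\,d\mu_n\le\EE(f_1).
\end{equation}
The holomorphic projection $h$ of $f_0$ is invariant under the circle, so it does not depend on $(I-P)W_N$. It is also $\GG$-invariant. By the first fundamental theorem for $GL(d)$, applied one layer at a time to the homogeneous parts of $h$, it is a function of $x=PX$ alone. Thus
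\begin{equation}\label{eq:f0}
\int|f_0-h(x)|^2\,d\mu_n\le\tfrac12\EE(f_0).
\end{equation}
If $Y=0$, then $h$ is constant, and we conclude that $\lambda_n\ge1$.

Now let $r=\rank Y>0$. View $x$ and $y=PY$ as $r\times d_0$ matrices, and let $y^+$ be a right inverse of $y$. When $x$ is near $y$, the network $\ww$ is obtained from a unique point $\ww'$ of the manifold $\{PX=y\}$ by multiplying the first layer on the right by $I+y^+(x-y)$. In the coordinates $(x,\ww')$, consider the product set
\[
\mathcal{P}=\{|x-y|\le Mn^{-1/2}\}\times\{|\ww'|\le M,\ |(I-P)X(\ww')|\le Mn^{-1/2}\}.
\]
As $x$ varies in $\mathcal{P}$, both $V-\frac n2|(x-y)S|^2$ and the logarithm of the Jacobian vary by $O(n^{-1/2})$. So $\mu_n$ agrees on $\mathcal{P}$ with a product measure, up to a factor $1+o(1)$.

Assume that $\|f\|_1$ is bounded. By the Poincar\'e inequality on the small ball in $x$, the function $f_0$ is within $O(n^{-1/2})$ in $L^2(\mathcal{P},\mu_n)$ of a function $\bar f(\ww')$. For a product measure, the best approximation of $\bar f(\ww')$ by a function of $x$ is a constant. Hence~\eqref{eq:f0} implies
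\[
\inf_a\int_{\mathcal{P}}(f_0-a)^2\,d\mu_n\le\tfrac12\EE(f_0)+o(1).
\]
For large $M$, the set $\mathcal{P}$ contains the tube in~\eqref{eq:tight}. The optimal $a$ is then bounded, and the complement of $\mathcal{P}$ contributes $O(\delta)$. Since $\delta$ is arbitrary, $\Var_{\mu_n}f_0\le\frac12\EE(f_0)+o(1)$.

Apply this bound and~\eqref{eq:f1} to functions of mean zero and variance one that nearly attain $\lambda_n\le2$. We obtain $\liminf\lambda_n\ge1$. If $r=d_N$, then $f_1=0$, and we obtain $\lambda_n\to2$.
\end{proof}

\section{Discussion}

\subsection{Fast and slow dynamics}
Lindsey and Menon proposed that training be decomposed into a regularizing flow and a learning flow. Theorem~\ref{thm:gap} identifies the slowest time scale of~\eqref{eq:langevin} in the Bayesian scaling. Up to a constant factor, no gauge-invariant observable relaxes more slowly than the moments, whose rate is $2\kappa$. Neither the saddle points nor the passage between the components of a singular fiber creates a slower mode. By Theorem~\ref{thm:mix}, any event whose posterior probability is described by singular learning theory has nearly the same probability for a network trained for time $C\kappa^{-1}\log n$.

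\subsection{Open questions}
The constants in Theorems~\ref{thm:gap} and~\ref{thm:mix} come in part from compactness, and we have not estimated their growth with the width and depth. We do not know whether Theorem~\ref{thm:complex} holds over $\R$, or whether the factor $\log n$ in Theorem~\ref{thm:mix} can be removed. Our results concern isotropic noise in continuous time. They do not cover the noise of stochastic gradient descent, or nonlinear activations.

\end{document}
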